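# Quantified Ord-Horn Constraints with Offsets Realize Every Polynomial-Time Turing Degree in PSPACE

Claude

*Autonomous unpublished manuscript*

## Abstract

Every quantified constraint satisfaction problem (QCSP) within the Ord-Horn fragment of (ℚ;<) is in P or coNP-hard. Durations can be added to Ord-Horn by allowing integer offsets, as in (x = y+1 ⇒ u ≥ v+2), and the unquantified problem then stays in P. We show that the quantified problem can take on any complexity within PSPACE. For every language L in PSPACE we construct a finite set of such relations over ℚ whose QCSP is polynomial-time Turing equivalent to L. One of the reductions is many-one and the other is conjunctive.

Consequently, this class contains complete problems for all levels of the polynomial hierarchy. If P ≠ NP, it contains problems that are neither in P, nor NP-hard, nor coNP-hard. If P ≠ PSPACE, tractability within the class is undecidable. Our templates use order and offsets inside their clauses, but do not contain < or the successor as separate relations.

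## 1 Introduction

Fix a relational structure 𝔅 with a finite signature. An instance of QCSP(𝔅) consists of a quantifier prefix and a conjunction of atomic formulas, and asks whether this sentence holds in 𝔅. The purely existential instances form CSP(𝔅).

Universal quantifiers produce complexities that do not occur for CSPs, but the known classifications are short. Over equality languages, a QCSP is in LOGSPACE, NP-complete, or PSPACE-complete [2, 22]. Over finite domains there are coNP-complete and other unexpected cases [21], yet every problem is in Π₂ᴾ or PSPACE-complete [20]. For *temporal* structures, whose relations are first-order definable in (ℚ;<), the CSP has a dichotomy [5], and several large tractable classes are known for the QCSP [3, 8, 18].

### 1.1 Ord-Horn and durations

An *Ord-Horn* clause is a disjunction of disequalities and at most one inequality. These clauses were introduced by Nebel and Bürckert [16]. Rydval, Semanišinová and Wrona proved the following dichotomy for them.

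**Theorem 1 ([18]).** *If every relation of 𝔅 is defined over ℚ by a conjunction of Ord-Horn clauses, then QCSP(𝔅) is in P or coNP-hard.*

They also determine the tractable cases, and ask whether each of these problems is in coNP or PSPACE-hard.

Ord-Horn clauses cannot mention durations. In temporal reasoning, durations are expressed by difference constraints [9], and the two formalisms have a natural common extension. A *metric Ord-Horn clause* has the form

$$x_1\neq y_1+c_1\ \vee\ \cdots\ \vee\ x_k\neq y_k+c_k\ \vee\ x\ge y+c, \tag{1}$$

where the offsets are integers and the last disjunct may be absent. A *metric Ord-Horn structure* has domain ℚ and finitely many relations, each defined by a conjunction of such clauses. Its CSP is in P [12, 14] and its QCSP is in PSPACE [13].

One might expect Theorem 1 to extend to this class. Up to lower-dimensional sets its relations are still convex, so they offer the existential player no disjunctive choices. Moreover, in discrete time the CSP dichotomy does survive the introduction of distances [6, 17].

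### 1.2 Contributions

We show that, up to polynomial-time Turing reductions, the QCSPs of metric Ord-Horn structures are exactly the problems in PSPACE. A *conjunctive reduction* to L is a polynomial-time algorithm that either rejects or outputs a list of words. In the second case, the input is positive if and only if all listed words belong to L.

**Theorem 2.** *For every L ⊆ {0,1}\* in PSPACE there is a metric Ord-Horn structure 𝔅_L, with 28 relations of arity at most 12, such that*

1. *L has a polynomial-time many-one reduction to QCSP(𝔅_L), and*
2. *QCSP(𝔅_L) has a conjunctive reduction to L.*

Conjunctive reductions are natural here, because a conjunction of QCSP instances is again an instance. The theorem answers the metric versions of both classification questions above.

**Corollary 3.** *Among the QCSPs of metric Ord-Horn structures there are*

1. *a Σₖᴾ-complete problem and a Πₖᴾ-complete problem for each k ≥ 1;*
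2. *if P ≠ NP, a problem in coNP that is neither in P, nor NP-hard, nor coNP-hard;*
3. *if NP ≠ coNP, a problem that is neither in coNP nor PSPACE-hard.*

**Corollary 4.** *If P ≠ PSPACE, then no algorithm decides, given the defining clauses of a metric Ord-Horn structure, whether its QCSP is in P.*

The main work lies in the second item of Theorem 2. A template that can simulate alternating computations usually lets an instance rearrange the gadgets into an arbitrary quantified Boolean formula. We must prevent this using only Horn clauses, which can be combined freely. Three features of the construction achieve it.

- Every clause has a premise g = p+μ with μ ≠ 0. Identifying variables cannot make it true, and the existential player can always avoid making it true. The universal player therefore controls which clauses apply.
- Two values of μ confine variables to narrow windows. This prevents different gadgets from sharing their working variables.
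- Further values of μ let the universal player test how an instance is assembled. Whether these tests refute an instance is decidable in polynomial time. An instance that survives them asks only polynomially many questions about L.

Encoding a language into well-formed instances, while keeping all other instances easy, goes back to Feder and Vardi [10]. Bodirsky and Grohe [4] used this plan to show that every problem is equivalent to an infinite-domain CSP; see [11] for recent work on ω-categorical CSPs. In those results the complexity lies in the CSP. Here the CSP is trivial, and the complexity comes from quantification alone.

We also borrow three standard tools. Our simulation of alternation is Savitch's recursion [19]. Our graph of scenarios is a version of the expansion of universal quantifiers; see [22, Section 4.2]. Our copy test is inspired by the fooling-set argument for automata [1]. Conditional paths as a source of hardness appear in [18, 22].

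Section 3 defines 𝔅_L, Section 4 analyses arbitrary instances, and Section 5 proves the results above.

## 2 Preliminaries

### 2.1 Quantified constraints

An instance Φ is a game between an *existential player* (EP) and a *universal player* (UP). They assign their variables in the order ≺ of the prefix, and the EP wins if all constraints hold. The words *earlier* and *later* always refer to ≺.

We may assume that Φ has no atoms ⊥ or x = y. If x ≺ y, the atom x = y makes Φ false when y is universal, and can be removed by substitution otherwise.

A *link* is an ordered pair of variables (y,y′). Its *length* under an assignment is y′−y.

### 2.2 Alternating computations

Let A = {⊢, 0, 1, □, ⊣}. A *tape word* is an element of ⊢{0,1,□}\*⊣.

An *automaton* consists of a finite set C ⊇ A ∪ {#}, a subset C_acc, and a map f: C³ × {0,1}² → C. A *configuration* is a string c₁…cₙ over C, and we put c₀ = cₙ₊₁ = #. Its successor under the bits (e,u) has the symbols f(cᵢ₋₁, cᵢ, cᵢ₊₁, e, u). It is *accepting* if cₙ ∈ C_acc.

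**Lemma 5.** *For every L ⊆ {0,1}\* in PSPACE there are an automaton, a polynomial q, and a polynomially bounded, polynomial-time computable function R(w) ≥ 1 with the following properties. Write W(w) for the tape word consisting of ⊢, then w, then q(|w|) blanks □, then ⊣.*

1. *If a run from a tape word W is accepting after k steps, then W = W(w) and k = R(w) for some w.*
2. *We have w ∉ L if and only if, for R = R(w),*

$$\forall e_1\exists u_1\cdots\forall e_R\exists u_R:\ \text{the run from } W(w)\text{ under these bits is accepting after } R \text{ steps}.$$

*Proof.* The complement of L is accepted by a one-tape alternating machine with binary branching and polynomial running time q [7]. Consider the following machine, which works between the end markers. It first checks deterministically that its input has the form W(w), and stops otherwise. It then makes q(|w|) full sweeps, counting them on a separate track. Each sweep simulates one step, or idles if the simulated machine has halted. Universal branchings use the current bit e, and existential branchings use u.

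Finally, the machine moves to the right marker. If the simulated machine has accepted, it enters an accepting state for a single step. The time of this step does not depend on the bits, so it can be found by following one run.

The usual encoding of a Turing machine by a local rule gives the automaton. The letter ⊢ stands for the left marker scanned in the initial state. ∎

In our instances, the EP will choose the bits e and the UP will choose the bits u.

## 3 Constructing the template

Fix L and an automaton from Lemma 5. A *tile* is an element (e,u,α,β) of {0,1}² × C², and e is its *bit*. Assign distinct positive even integers to the tiles. A link *carries* a tile if its length is the assigned integer.

A sequence y₀,…,yₙ₊₁ *carries* the configuration c₁…cₙ with bits (e,u) if each link (yᵢ,yᵢ₊₁) carries (e,u,cᵢ,cᵢ₊₁).

### 3.1 Arguments

Every relation has two arguments p and g. They form its *key* (p,g). Some other arguments are designated as *nodes*. There are three kinds of relations.

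- **Start** has nodes m, x, t′ and a further argument h. Its *type* is (0,1).
- **Split** has a type (σ,τ), where σ ∈ {1,2,3}, τ ∈ {2,3,4} and σ ≠ τ. It has nodes s, t, m, x, t′ and further arguments h, m°, h°.
- **Step** has a type τ ∈ {1,2,3,4} and a letter a ∈ A. It has nodes x, x′ and further arguments m, h. If τ ≠ 4, it has *new cells* y, y′, y″. If τ ≠ 1, it has *old cells* o, o′, o″.

This gives 1+7+20 relations. We call H = (m,h) the *head* and H° = (m°,h°) the *old head*. In a Start or Split, m is the *choice node*. For a constraint B we write x(B), s(B), and so on for its arguments.

Table 1 gives each node a *role* and a *tag*. A tag consists of up to three links, and the role determines which of the three positions are present.

**Table 1.** Roles and tags. For τ = 4 the second link is omitted, and for τ = 1 the third.

| Relation | Node | Role | Tag |
|---|---|---|---|
| Start | m | choice₀₁ | none |
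| | x | first₁ | H, H |
| | t′ | return | H |
| Split (σ,τ) | s | last_σ | H° |
| | t | return | H° |
| | m | choice_στ | H° |
| | x | first_τ | H, H, H° |
| | t′ | return | H |
| Step (τ,a) | x | first_τ if a = ⊢, otherwise inner_τ | H, (y,y′), (o,o′) |
| | x′ for a ≠ ⊣ | inner_τ | H, (y′,y″), (o′,o″) |
| | x′ for a = ⊣ | last_τ if τ ≠ 4, otherwise return | H |

### 3.2 Clauses

A Start is *enabled* if H carries a tile. A Split is enabled if H and H° carry tiles, and its *bit* is then the bit of the tile on H. A Step of type τ with letter a is enabled if H carries a tile and the following conditions hold.

- If τ ≠ 4, then (y,y′) and (y′,y″) carry tiles (e,u,α,β) and (e,u,β,γ). Here α = # if a = ⊢, and γ = # if a = ⊣.
- If τ ≠ 1, then (o,o′) and (o′,o″) carry tiles (e°,u°,α°,β°) and (e°,u°,β°,γ°).
- If τ = 1, then β = a.
- If τ ∈ {2,3}, then β = f(α°,β°,γ°,e,u).
- If τ = 4 and a = ⊣, then β° ∈ C_acc.

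In an enabled constraint, every link of every tag has positive even length.

A variable v has *label* ℓ(v) = i if v = g+i with i ∈ {1,2,3}. Otherwise it is unlabelled.

The relations are defined by cases on the length g−p of the key. The relevant lengths are called *modes*:

- 1 and 2 are the *window modes*;
- 3 is the *main mode*;
- the *test modes* are distinct integers above 3. They are named role(ρ) for each role ρ, tag(j) for j ∈ {1,2,3}, and copy(σ,τ,a) for each Split type (σ,τ) and letter a.

If g−p is not a mode, the constraint holds. Otherwise it requires what Table 2 lists. We write v → v′ for the inequality v < v′ and call it a *wire*.

**Table 2.** The requirements in each mode.

| Mode | Applies to | Requirement |
|---|---|---|
| 1 | every node v | g < v < g+1 |
| 2 | every node v | g+2 < v < g+3 |
| main | enabled Start | g → x (*down*) and t′ → g (*up*) |
| | enabled Split with bit 0 | s → x (*down*) and t′ → m (*up*) |
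| | enabled Split with bit 1 | m → x (*down*) and t′ → t (*up*) |
| | enabled Step | x → x′ |
| role(ρ) | every node v | g → v if v has role ρ, and v → g otherwise |
| tag(j) | every node v whose tag has a j-th link | g → v if that link has length 1, and v → g if it has length 2 |
| copy(σ,τ,a) | Start or Split of type (·,σ) | g → x |
| | Step of type σ with letter b | x → x′ if y′, y″ are labelled and (b,ℓ(y′),ℓ(y″)) ≠ (a,1,2) |
| | Split of type (σ,τ) | s → m and m → x |
| | Step of type τ with letter b | x → x′, and also x → g if (b,ℓ(o′),ℓ(o″)) = (a,1,2) |

Each condition in the table is a finite disjunction of conjunctions of equations v′ = v+c. Each conclusion is a strict inequality, hence the conjunction of a weak inequality and a disequality. Thus all 28 relations are defined by clauses of the form (1). They form the structure 𝔅_L.

To see the purpose of a Split, suppose that s < t is to be forced, and that the EP picks m before the UP picks h. If the UP can force x < t′ for both bits, then bit 0 forces s < m and bit 1 forces m < t. Thus a Split simulates a bit chosen by the EP.

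## 4 Analysing arbitrary instances

Throughout this section, Φ is an arbitrary instance of QCSP(𝔅_L).

### 4.1 From games to cycles

A *scenario* π gives a formal value to each variable. An existential variable x has the value x+0. A universal variable y has either a rational value, or a value x+c with c ∈ ℤ and x ≺ y existential. In a value x+c we call x the *base*. An equation v′ = v+c *holds in* π if its two sides have the same formal value.

The value of a universal variable can be changed without changing any other value. We will also use the following facts.

**Observation 6.** *If an equation between two distinct variables holds in a scenario, then the later variable is universal. More generally, suppose that the edges of a forest on the variables have integer lengths in a scenario. Then every variable except the first one of each component is universal, and any other integer lengths can also be realized by a scenario.*

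*Proof.* An existential variable has itself as base, and no earlier variable has that base. To realize new lengths, keep the value of the first variable of each component and recompute the others. ∎

A key is *live* if some scenario puts it in a mode. Two keys are *compatible* if a single scenario puts both in modes. Each property depends only on the identities, order and quantifiers of at most four variables, so it is easy to test. Relative to a given key, a variable is *late* if it comes after both key variables. A *node of a key* is a variable that occurs as a node in a constraint with that key.

**Lemma 7.** *The instance Φ is false unless both of the following hold.*

- *(K1) Every node of a live key is existential and late.*
- *(K2) Distinct compatible keys have no common node.*

*Proof.* Measured from either key variable, the windows of modes 1 and 2 are at distance at least 1. Hence no open interval of length 1 meets both.

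Suppose that a node v violates (K1). If v is a key variable, mode 1 refutes Φ. If v is another variable that is not late, the UP chooses a window that misses its value. If v is late and universal, he plays it outside the window.

Now suppose that two distinct compatible keys share a node. A key and its reverse are never compatible, so the two keys form a forest. By Observation 6, the UP controls both lengths. If the keys share a variable, he chooses in advance two window modes whose windows are disjoint. Otherwise, he puts the key that is completed first in mode 1. When he completes the other key, he chooses a window disjoint from the first one. In both cases the common node has no admissible value. ∎

From now on assume (K1) and (K2). For each live key κ = (p,g) we define a countable digraph G_κ. Let π be a scenario that puts κ in a mode.

- The *copy* of a node v under π is the pair consisting of v and the restriction of π to the variables before v.
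- The copy of g under π is the pair consisting of g and the restriction of π to the variables that are not late.

These copies are the vertices. Whenever a constraint with key κ requires a wire under π, we draw an edge between the corresponding copies.

Within a connected component, all scenarios agree on the variables that are not late. So a component has a single mode and at most one copy of g. We also have:

> (∗) If all vertices between two edges of a walk are copies of nodes later than y, then the scenarios of these two edges agree on y.

**Lemma 8.** *The instance Φ is true if and only if G_κ is acyclic for every live key κ.*

*Proof.* Suppose that the EP has a winning strategy. A scenario determines a play against this strategy: the UP evaluates his formal values using the earlier moves of the EP. Every equation that holds in the scenario holds in the play. The value of a vertex depends only on the restriction stored in it, and these values increase along every edge. Hence there is no cycle.

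Conversely, suppose that all graphs are acyclic. Each component has a countable linear extension. We can therefore assign disjoint nonempty open intervals of ℚ to its vertices, increasing along edges. We arrange that the interval of the copy of g, if there is one, contains 0.

The EP always plays a value that differs from every earlier value by a non-integer. She records the play as a scenario. A universal value that differs by an integer c from an earlier existential variable x is recorded as x+c. Any other universal value is recorded as itself. Every equation v′ = v+c that holds in the play then holds in this scenario.

Consider her move at a variable v. By (K1), she already knows which keys having v as a node are in a mode. By (K2), there is at most one such key. If there is none, she plays any permitted value. In a window mode, she plays inside the window. In any other mode, she plays inside the interval of the current copy of v, translated by the value of g. Each of these intervals contains a permitted value.

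Every conclusion in Table 2 mentions only g and nodes of the same key. Thus all constraints are satisfied. ∎

### 4.2 The test modes

Fix a live key κ = (p,g). All constraints considered in the rest of Section 4 have this key.

**Lemma 9.** *One can decide in polynomial time whether G_κ has a cycle in a test mode.*

*Proof.* There is a cycle in a role mode exactly if some variable occurs with two different roles.

In a tag mode, a simple cycle has the form g → v → g. It involves p, g, v and two links. Any base outside these at most seven variables can be replaced by 0. Hence the existence of the cycle depends only on their identities, order and quantifiers, and can be looked up in a fixed table.

Now consider a simple cycle in the mode copy(σ,τ,a). It has at most one edge into g. Let X consist of the cells o′, o″ responsible for that edge, or be empty if there is no such edge.

If the value of g has a base r, let F consist of r and all universal variables after r. If the value is rational, let F consist of all universal variables. Remove p and g from F. Every labelled variable in a scenario of the cycle belongs to F.

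Replace each scenario π of the cycle by a scenario π\* with the same mode, as follows.

- Labelled variables of X keep their labels.
- All other variables of F receive label 3.
- The base of g is unchanged. If r ∈ F, the offset of g is chosen to give r its prescribed label. If g has no base, it receives the value 0.
- All remaining universal variables outside the key receive the value 0.

The value π\*(v) depends only on π(v) and on the common restriction to the variables that are not late. So consecutive edges still meet. Changing a label to 3 cannot create the pattern (1,2), and the edge into g keeps its labels. Hence every edge survives.

There are only polynomially many possibilities for π\*: choose r, X and the labels on X. It suffices to search for a cycle in the subgraph generated by these scenarios. ∎

Call κ *clean* if G_κ has no cycle in a test mode. For the rest of Section 4, assume that κ is clean. In particular, every node has a unique role.

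**Lemma 10.** *Let v be a node of a constraint that is enabled in a main-mode scenario π. Then all variables of its tag precede v. If v is also a node of a constraint enabled in a main-mode scenario that agrees with π before v, then the two tags are identical.*

*Proof.* Let λ be the j-th link of the tag. Its later variable is universal by Observation 6. Suppose that this variable comes after v. Put κ in the mode tag(j), and give λ length 1 or length 2 by changing that variable. The two resulting scenarios agree before v and yield a cycle g → v → g, a contradiction.

Let λ̃ be the j-th link of the second tag, and suppose that λ̃ ≠ λ. Both links precede v, so both have positive even length in π, while κ has length 3. Hence no two of κ, λ, λ̃ have the same endpoints, and by parity they do not form a triangle. They therefore form a forest. Observation 6 gives a scenario in the mode tag(j) in which λ has length 1 and λ̃ has length 2. This again yields a cycle. ∎

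A *pass* of type τ from x₀ to xₙ, *spelling* the tape word a₁…aₙ, is a sequence S₁,…,Sₙ of Steps of type τ with a common head (y₀,y₁). The Step Sᵢ has letter aᵢ and nodes xᵢ₋₁, xᵢ. We require the following.

- If τ ≠ 4, the new cells of Sᵢ are yᵢ₋₁, yᵢ, yᵢ₊₁ for some sequence y₀,…,yₙ₊₁. The pass *writes* this sequence. If τ = 4, we say that it writes y₀,y₁.
- If τ ≠ 1, the old cells of Sᵢ are oᵢ₋₁, oᵢ, oᵢ₊₁ for some sequence o₀,…,oₙ₊₁. The pass *reads* this sequence.

The next lemma shows that a pass can only read what the preceding pass has written.

**Lemma 11.** *Let S₁,…,Sₙ be a pass of type σ ≠ 4, with notation as above. Suppose that x₀ is the node x of a Start or Split, and that y₁,…,yₙ₊₁ are late universal variables.*

*Let B and B̃ be Splits of type (σ,τ) with the same choice node m, where s(B) = xₙ. Let T₁,…,Tⱼ be Steps of type τ with successive nodes x̃₀,…,x̃ⱼ, where x̃₀ = x(B̃). Suppose that Tⱼ has letter a, and that its cells o′, o″ are distinct late universal variables.*

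*Then there is an index i with (aᵢ,yᵢ,yᵢ₊₁) = (a,o′,o″) such that xᵢ,…,xₙ, m, x̃₀,…,x̃ⱼ₋₁ are all later than o′ and o″.*

*Proof.* Work in the mode copy(σ,τ,a), and consider the wires

$$g\to x_0\to\cdots\to x_n\to m\to\tilde x_0\to\cdots\to\tilde x_{j-1}\to g.$$

Let π⁺ give label 1 to o′, label 2 to o″, and label 3 to all other late universal variables. Let o\* be the later of o′ and o″. Obtain π⁻ from π⁺ by changing the label of o\* to 3.

Under π⁻, all displayed wires are present except possibly the last. Under π⁺, all are present except those of the Steps Sᵢ with (aᵢ,yᵢ,yᵢ₊₁) = (a,o′,o″).

Ignoring the final g, let v be the last displayed variable that precedes o\*. It exists because the initial g precedes o\*. The copies of v under π⁻ and π⁺ coincide, and so do those of g. Follow π⁻ up to v and π⁺ afterwards. Since κ is clean, this cannot give a closed walk. Hence the wire of a matching Step Sᵢ occurs after v. By the choice of v, this index i has the required properties. ∎

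### 4.3 Frames

A *row* is a sequence of distinct variables whose first member is a node, and whose other members are universal and later than the first. The *head* of a row is the link formed by its first two members.

**Definition 12.** Let W be a tape word and ō a row. A *k-frame* for W from s to t over ō consists of a node m later than all of ō, a Split type (σ,τ) with τ = 4 exactly if k = 0, and the following data for each e ∈ {0,1}:

- a row ȳᵉ beginning with m;
- Splits Bₑ and B′ₑ of type (σ,τ), whose head is the head of ȳᵉ and whose old head is the head of ō;
- a pass of type τ from x(Bₑ) to some node sₑ, which spells W, reads ō and writes ȳᵉ;
- if k > 0, a (k−1)-frame for W from sₑ to t′(B′ₑ) over ȳᵉ.

We require s(B₀) = s and t(B′₁) = t. If k = 0, we also require sₑ = t′(B′ₑ) for both e.

A *full frame* for w ∈ {0,1}\* consists of

- a row ȳ and two Starts B, B′ whose head is the head of ȳ;
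- a pass of type 1 from x(B) to some node s, which spells W(w) and writes ȳ;
- an R(w)-frame for W(w) from s to t′(B′) over ȳ.

The constraints and rows in this definition need not be distinct. Whether a frame exists is a property of the syntax of Φ.

**Lemma 13.** *The set of all w that have a full frame can be listed in polynomial time.*

*Proof.* For each Split B, search for a sequence T₁,…,Tₙ of Steps with these properties:

- the Steps have successive nodes starting at x(B), and spell a tape word;
- there are late universal variables o₁,…,oₙ₊₁ such that the last two old cells of Tⱼ are oⱼ and oⱼ₊₁, which are distinct.

This is a reachability problem on the Steps. If it has a solution, take a shortest one. Record its word and the sequence m°(B), o₁,…,oₙ₊₁.

Suppose that a full frame contains a pass of type other than 4 that spells W and writes ȳ. Let B be the Split B₀ of the subframe over ȳ. The search for B succeeds, since that subframe supplies a solution. Apply Lemma 11 to each Step of the recorded solution. Its first Step has letter ⊢, so (o₁,o₂) = (y₁,y₂). The variables of ȳ are distinct, so induction shows that the j-th Step has letter aⱼ and cells (yⱼ,yⱼ₊₁). Both sequences end at the letter ⊣. Hence the recorded word is W and the recorded sequence is ȳ.

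It therefore suffices to consider the recorded words of the form W(w), the recorded sequences that are rows, and rows of length two. For each such w and each k ≤ R(w), compute all triples (ō,s,t) that admit a k-frame, using the table for k−1. For a given m, the choices for e = 0 and e = 1 are independent. Once the word and both rows are fixed, finding a pass is again a reachability problem. The full frames are found from the last table in the same way. ∎

### 4.4 False instances

**Lemma 14.** *If some w ∉ L has a full frame, then G_κ has a cycle in the main mode.*

*Proof.* Call a configuration *k-winning* if the statement in Lemma 5(2) holds for it with k steps. We prove the following by induction on k.

> Suppose that there is a k-frame from s to t over ō, and that ō carries a k-winning configuration in a main-mode scenario π. Then there are scenarios π′ and π″, agreeing with π up to the last variable of ō in the prefix, and a walk from the copy of s under π′ to the copy of t under π″.

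Fix e ∈ {0,1}. If k > 0, choose u so that the successor under (e,u) is (k−1)-winning. Modify π on the universal variables of ȳᵉ so that this row carries the successor with bits (e,u). This is possible because those variables are distinct and later than m. Induction gives a walk from sₑ to t′(B′ₑ), with initial and final scenarios π′ₑ and π″ₑ.

If k = 0, let the head of ȳᵉ carry any tile with bit e. Take both π′ₑ and π″ₑ to be the resulting scenario, and take the empty walk.

Prepend the down wire of Bₑ and the wires of the pass, all under π′ₑ. Append the up wire of B′ₑ under π″ₑ. All these constraints are enabled. For e = 0 we obtain a walk from s to m, and for e = 1 a walk from m to t. All four scenarios agree with π before m, so the two walks meet at the same copy of m. This completes the induction.

For a full frame, let ȳ carry W(w), which is R(w)-winning. Apply the statement above. Then prepend the down wire of B and the pass of type 1, and append the up wire of B′. The result is a closed walk through g. ∎

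### 4.5 True instances

It remains to show that the main mode has no other cycles.

**Lemma 15.** *If G_κ has a cycle in the main mode, then some w ∉ L has a full frame.*

*Proof.* Traverse the cycle indefinitely. For each edge, fix a constraint and a scenario producing it. By Lemma 10, consecutive constraints give their common node the same tag, and the variables of this tag precede the node. Roles determine what can follow a vertex:

| Vertex | Next edge |
|---|---|
| g | down wire of a Start |
| first or inner | wire of a Step |
| last | down wire of a Split with bit 0 |
| choice | down wire of a Split with bit 1 |
| return | up wire |

Consecutive Steps have the same type and head. Their cells overlap as in a pass, and their scenarios agree on the shared links. All these links have positive length. Thus the offsets, or rational values, of successive cells strictly increase. In particular, the cycle cannot consist of Steps alone.

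**Claim 16.** *Suppose that the walk takes the down wire of a Start or Split B with head H = (m,h). Then it continues as follows.*

1. *It follows a pass with head H. If B is a Split, the sequence read by the pass begins with the old head of B.*
2. *Unless the pass has type 4, it then takes the down wire of B₀, later the up wire of B′₀, immediately the down wire of B₁, and later the up wire of B′₁. These Splits have a common type, a common choice node m′, and old head H. Their bits are given by their indices. The parts from Bₑ to B′ₑ again have the form described in this claim.*
3. *It then takes the up wire of a constraint B′ with the same type and head as B, and with the same tile on that head.*

*All vertices between the down wire of B and the up wire of B′ are later than h.*

*Proof.* We use downward induction on the position of m in the prefix. Observation 6 gives m ≺ h.

The roles and tags give item 1. Every node of the pass has H in its tag, and is therefore later than h. If the pass has type 4, it ends at a return node with tag H.

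Otherwise, the next edge is the down wire of a Split B₀ with bit 0 and old head H. Its choice node m′ has tag H, so h ≺ m′. By induction, the walk returns to m′ through an up wire with bit 0. It then leaves m′ through a down wire with bit 1. Induction applies again and gives the up wire of B′₁.

All vertices inside this part of the walk are copies of m′ or of later nodes. So the four scenarios agree before m′. The role of m′ and Lemma 10 show that the four Splits have the same type and the same old head H. Thus the walk again arrives at a return node with tag H.

The next edge is an up wire of a constraint B′ with head H. The role of m determines the type of B′. By (∗), the tile on H is unchanged. ◁

**Claim 17.** *The cycle contains the down wire of a Start.*

*Proof.* Otherwise the cycle avoids g, and so contains a wire of a Split. Among these wires, choose one whose choice node m is earliest.

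By Claim 16, a down wire leads to an up wire with the same choice node and bit. An up wire with bit 0 is followed by a down wire with the same choice node and bit 1. Hence the cycle contains an up wire with choice node m and bit 1.

The next edge is an up wire whose head is the old head (m°,h°) of that Split. This link is the tag of m, so m° ≺ m. This contradicts the choice of m. ◁

Apply Claim 16 to the down wire of a Start. We obtain a finite tree of passes. Its root has type 1, its leaves have type 4, and each pass of type other than 4 has two children.

**Claim 18.** *Let P be a pass of this tree that is not a leaf, and let m′ be the choice node of its children. The sequence written by P is a row whose variables precede m′. Both children spell the same word as P, read this row, and see on it the tiles that P has written.*

*Proof.* Use the notation Sᵢ, aᵢ, xᵢ, yᵢ for P. Consecutive Steps agree on their shared link. Hence the i-th position of the written sequence has a well-defined value vᵢ in the Steps that use that position.

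The variable y₀ is a choice node, so v₀ = y₀+0. The values v₁,…,vₙ₊₁ have the same base and strictly increasing positive offsets. Thus y₁,…,yₙ₊₁ are universal and later than y₀.

The sequence read by a child begins with (y₀,y₁). The same reasoning shows that all its members after y₀ are late and universal, and that consecutive members are distinct.

Apply Lemma 11 to the j-th Step Tⱼ of the child, with B = B₀ and with B̃ equal to B₀ or B₁. We obtain an index i(j), which we abbreviate to i. Every vertex of the walk between Sᵢ and Tⱼ is either listed in that lemma or later than m′. By (∗), the last two old cells of Tⱼ therefore have the values vᵢ and vᵢ₊₁.

The first letter is ⊢, so i(1) = 1. The Steps Tⱼ₋₁ and Tⱼ agree on their shared link, and the values v₀,…,vₙ₊₁ are distinct. It follows that i(j) = i(j−1)+1, so i(j) = j. Both passes end at their only letter ⊣. This proves the assertions about the word, the variables and the tiles. Lemma 11 also shows that the written variables precede m′.

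Finally, suppose that yₖ and yₗ are the same variable, where 1 ≤ k < l ≤ n+1. Since i(k) = k, all of xₖ,…,xₙ are later than yₖ. Then (∗) gives vₖ = vₗ, a contradiction. So the written sequence is a row. ◁

By Claim 18, all passes spell one word W. The root writes the configuration W. Each pass of type 2 or 3 writes the successor of its parent's configuration under a single pair (e,u), where e is the bit of the Split that leads to it. Each leaf reads an accepting configuration.

Lemma 5(1) now shows that W = W(w) for some w, and that every branch has exactly R(w) passes of type 2 or 3. Hence the tree is a full frame for w. It supplies a reply u to each bit e along every branch, so w ∉ L by Lemma 5(2). ∎

## 5 Identifying the complexity

*Proof of Theorem 2.* We begin with item 2. Consider the following algorithm.

> **Algorithm 1.** *Input:* an instance Φ of QCSP(𝔅_L).
>
> 1. Reject if (K1) or (K2) fails.
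> 2. Reject if some live key is not clean.
> 3. For each live key, output all words w that have a full frame.

It runs in polynomial time by Lemmas 9 and 13. Its rejections are correct by Lemmas 7 and 8. If it does not reject, then Lemmas 8, 14 and 15 show that Φ is true exactly if every output word belongs to L.

For item 1, let w be given. Put n = |W(w)| and R = R(w). We construct an instance Φ_w with a single key (p,g) and levels r = 0,…,R+1. Let τ₀ = 1, let τ₁,…,τ_R alternate between 2 and 3, and let τ_{R+1} = 4.

The prefix begins with ∃p∀g. For each level r in increasing order, it continues with

$$\exists y_{r,0}\ \forall y_{r,1}\cdots\forall y_{r,n+1},$$

where the last level has only y_{R+1,0} and y_{R+1,1}. At the end we existentially quantify nodes x_{r,0},…,x_{r,n} and t_r for all levels, identifying t_{R+1} with x_{R+1,n}.

Put H_r = (y_{r,0},y_{r,1}). The constraints are:

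- a Start with head H₀, x = x_{0,0} and t′ = t₀;
- for each r ≥ 1, a Split of type (τ_{r−1},τ_r) with head H_r and old head H_{r−1}, where s = x_{r−1,n}, t = t_{r−1}, x = x_{r,0} and t′ = t_r;
- for each r, a pass of type τ_r with nodes x_{r,0},…,x_{r,n}, which spells W(w), writes the row of level r and, if r ≥ 1, reads the row of level r−1.

Conditions (K1) and (K2) hold. Each node has a single role and a single tag, and the tag precedes the node. So there are no cycles in the role and tag modes.

In a mode copy(σ,τ,a), all wires that avoid g lead forward through the passes and levels. A cycle would therefore leave g, traverse a pass at some level r, and return to g from the i-th Step at level r+1. That Step has letter a, and its cells y_{r,i} and y_{r,i+1} have labels 1 and 2. All vertices of the cycle other than g are later than these cells. By (∗), the cells have the same labels in the i-th Step at level r. But then that Step contributes no wire, a contradiction.

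Thus the key is clean. The word w has a full frame, obtained by using the same row and constraints for both bits at each level. No other word has one, since every pass spells W(w). By the first part of the proof, Φ_w is true if and only if w ∈ L. ∎

*Proof of Corollary 3.* The classes Σₖᴾ and Πₖᴾ are closed under conjunctive reductions. Item 1 follows by applying Theorem 2 to complete languages.

If P ≠ NP, Ladner's theorem [15] gives a language in coNP that is not in P and to which satisfiability is not polynomial-time Turing reducible. Applying Theorem 2 to this language gives item 2.

For item 3, take the NP-complete problem from item 1. If it were in coNP or PSPACE-hard, then NP would equal coNP. ∎

*Proof of Corollary 4.* For a Turing machine M, let L_M consist of the encodings of pairs (ψ,1ᵏ) such that ψ is a true quantified Boolean formula and M halts on the empty input within k steps. If M never halts, then L_M is empty. Otherwise it is PSPACE-complete.

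From M we can compute an alternating machine for the complement of L_M, together with a polynomial time bound. Lemma 5 and Section 3 then produce the clauses of the template effectively. If P ≠ PSPACE, its QCSP is in P exactly when M does not halt. ∎

## 6 Open questions

Our tests cannot detect additional unconditional inequalities between nodes. Theorem 2 therefore leaves the following case open.

*Question 1:* Which complexities occur for metric Ord-Horn structures that contain ≤, < and x = y+1 as relations?

The proof also uses density, since the existential player must avoid all integer differences inside a bounded window.

*Question 2:* Does Theorem 2 hold for the clauses (1) interpreted over ℤ?

*Question 3:* Does it hold without offsets if variables range over intervals and Ord-Horn clauses are imposed on their endpoints?
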